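# The Douglas-Rachford algorithm for a sphere and a line: short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof, without linearization, of the Borwein-Sims theorem that the Douglas-Rachford iteration for a sphere and a line meeting in two points converges locally at an exponential rate. A convex Lyapunov function then gives an equally short proof of Benoist's theorem that it converges from every point off the hyperplane bisecting those two points.

## 1 Introduction

The Douglas-Rachford method looks for a point common to two sets by reflecting in each and averaging. Its convergence theory for convex sets goes back to Lions and Mercier [10]. It is also widely used for non-convex problems such as phase retrieval, for which Borwein and Sims [6] proposed a sphere and a line as a model. Their main theorem concerns a line meeting a sphere twice in Euclidean space. It says that for each intersection point $p$ there are $\delta,K>0$ and $\zeta\in(0,1)$ such that the iterates satisfy

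$$\|x_n-p\|\le K\zeta^n\|x_0-p\|\quad\text{whenever }\|x_0-p\|<\delta. \tag{1.1}$$

Their proof differentiates the iteration, finds the eigenvalues of the derivative, and invokes Perron's stability theorem for difference equations. The same route is taken for ellipses in [5], while the general local theory of [9, 11] rests on regularity properties of sets and their intersections. Aragón Artacho and Borwein [1] found an explicit region of convergence for one planar configuration. Benoist [3] then used a Lyapunov function to prove the global convergence conjectured in [6], and his method was developed further in [7, 8].

Our aim is to make the proofs elementary. Section 2 derives (1.1) from the Cauchy-Schwarz inequality and the law of cosines. The argument holds in any real Hilbert space and gives $K=1$ with explicit $\delta$ and $\zeta$. Section 3 proves Benoist's theorem by following his Lyapunov strategy with a simpler function. Sections 4 and 5 recover the theorems of [6] on tangent and disjoint lines. No outside result is used in any proof.

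### 1.1 Preliminaries

Let $a,b$ be orthonormal vectors in a real Hilbert space $X$, and let $h\ge0$. After translating and scaling, the sphere and the line are

$$S:=\{x:\|x\|=1\},\qquad L:=\{\lambda a+hb:\lambda\in\mathbf R\}.$$

Their closest point projections are $P_S(x)=x/\|x\|$, for $x\neq0$, and $P_L(x)=\langle x,a\rangle a+hb$. With reflections $R_S:=2P_S-I$ and $R_L:=2P_L-I$, the *Douglas-Rachford scheme* is $x_{n+1}:=Tx_n$, where

$$T:=\tfrac12(I+R_LR_S)=I-P_S+P_L(2P_S-I).$$

We write $(t,y)$ for the vector $ta+y$ with $y\perp a$. For $x\ne0$ we use throughout the notation

$$x=(t,y),\qquad \rho:=\|x\|,\qquad u:=x/\rho=(s,v),$$

adding a subscript $n$ when $x=x_n$. Thus $t=\rho s$, $y=\rho v$ and $s^2+\|v\|^2=1$. The definition of $T$ gives $Tx=(t-s,\,y-v)+(2s-t,\,hb)$, that is,

$$Tx=\big(s,\ hb+(\rho-1)v\big). \tag{1.2}$$

In particular, $T$ maps the half-space $t>0$ into itself, so an orbit starting there is defined for all $n$.

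When $h\le1$ we put $c:=\sqrt{1-h^2}$. The *feasible points*, those of $S\cap L$, are then $(\pm c,hb)$. Since $T$ commutes with $(t,y)\mapsto(-t,y)$, each statement below about

$$p:=(c,hb)$$

or about the half-space $t>0$ has a mirror image for $(-c,hb)$ or $t<0$. Convergence always means convergence in norm.

## 2 Local contraction when $0\le h<1$

**Theorem 1.** *Let $0\le h<1$. If $\varepsilon:=\|x-p\|<1$, then*

$$\|Tx-p\|\le\frac{h+\varepsilon}{1-\varepsilon}\,\|x-p\|. \tag{2.1}$$

*Consequently (1.1) holds for every $\delta\in\left(0,\frac{1-h}{2}\right)$, with $K=1$ and $\zeta=\frac{h+\delta}{1-\delta}<1$.*

*Proof.* Note that $\rho\ge1-\varepsilon>0$. Put $d:=\|u-p\|$ and $r:=\sqrt{d^2+(\rho-1)^2}$.

Since $u$ and $p$ are unit vectors, $u-p\perp u+p$. Also $\|a-cp\|=\sqrt{1-c^2}=h$. So, by Cauchy-Schwarz,

$$|s-c|=|\langle u-p,\,a\rangle|=\left|\left\langle u-p,\ (a-cp)-\tfrac c2(u-p)\right\rangle\right|\le(h+d)\,d,$$

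where we subtracted $\frac c2(u+p)$ from $a$. Moreover $\|v\|\le h+\|v-hb\|\le h+d$. Hence (1.2) gives

$$\|Tx-p\|=\sqrt{(s-c)^2+(\rho-1)^2\|v\|^2}\le(h+d)\,r\le hr+r^2.$$

By the law of cosines,

$$\varepsilon^2=\|\rho u-p\|^2=(\rho-1)^2+\rho d^2\ge(1-\varepsilon)r^2.$$

Thus $r^2\le\varepsilon^2/(1-\varepsilon)$, and so also $r\le\varepsilon/(1-\varepsilon)$. This proves (2.1). For $\varepsilon\le\delta$ the factor in (2.1) is at most $\zeta<1$, and (1.1) follows by induction. $\square$

This completes the proof of the main theorem of [6].

**Remark 1** (The rate)**.** For $x=\rho p$ with $\rho>0$, (1.2) gives $\|Tx-p\|=h\|x-p\|$, so the constant $h$ in (2.1) cannot be lowered. It is the cosine of the angle between $L$ and the tangent hyperplane to $S$ at $p$, in agreement with the known rate for two subspaces [2]. When $h=0$, (2.1) shows that convergence is at least quadratic. $\Diamond$

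**Remark 2** (Related arguments)**.** The derivative at $p$ computed in [6] has operator norm $h$, so Perron's theorem could be avoided there too. That argument would still require computing the derivative, and would need a remainder estimate to produce a value of $\delta$. Direct norm estimates for $T$ also appear in [4], where $T$ is shown to have Lipschitz constant at most $1/(1-\beta)$ on $\{\|x\|\ge1-\beta\}$, for $0\le\beta<1$. The bounds on $|s-c|$ and $\|v\|$ above supply the additional factor, close to $h$, that gives contraction toward $p$. $\Diamond$

## 3 Global convergence when $0\le h<1$

For $0\le h\le1$ and $x=(t,y)$ with $t>0$, define

$$V(x):=\|y-hb\|^2+F(t),\qquad\text{where}\quad F(t):=\tfrac12t^2-c^2\log t.$$

The function $F$ is convex and bounded below on $(0,\infty)$.

**Proposition 1.** *If $0\le h\le1$ and $t>0$, then $V(x)-V(Tx)\ge\rho\,\|v-hb\|^2$.*

*Proof.* On expanding the squares, the terms in $\langle v,b\rangle$ cancel and we find

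$$\begin{aligned}
\|\rho v-hb\|^2-(\rho-1)^2\|v\|^2-\rho\|v-hb\|^2
&=(\rho-1)\big(\|v\|^2-h^2\big)\\
&=(\rho-1)(c^2-s^2)\\
&=-F'(s)(t-s).
\end{aligned}$$

The last step uses $t-s=(\rho-1)s$ and $sF'(s)=s^2-c^2$. Therefore, by (1.2),

$$V(x)-V(Tx)=\rho\|v-hb\|^2+\big[F(t)-F(s)-F'(s)(t-s)\big].$$

The bracket is non-negative because $F$ is convex. $\square$

**Theorem 2** (Borwein and Sims [6] for $h=0$; Benoist [3] for $0<h<1$)**.** *If $0\le h<1$ and $\langle x_0,a\rangle>0$, then $x_n\to p$. Moreover, $\|x_n-p\|=O(\zeta^n)$ for every $\zeta\in(h,1)$.*

*Proof.* Since $V$ is bounded below, Proposition 1 gives $\sum_n\rho_n\|v_n-hb\|^2<\infty$. It also gives $F(t_n)\le V(x_0)$. As $c>0$, we have $F(t)\to\infty$ when $t\downarrow0$. Hence the numbers $t_n$, and with them $\rho_n\ge t_n$, are bounded away from $0$. It follows in turn that

$$v_n\to hb,\qquad s_n=\sqrt{1-\|v_n\|^2}\to c,\qquad \rho_n=\frac{t_n}{s_n}=\frac{s_{n-1}}{s_n}\to1.$$

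So $x_n=\rho_n(s_n,v_n)\to p$. The rate follows from (2.1), whose factor tends to $h$ along the orbit. $\square$

**Remark 3** (Benoist's function)**.** The idea of adding a function of $t$ with a logarithmic singularity to $\|y-hb\|^2$ is Benoist's. His function, as recorded in [8, Theorem 1.1], is $\frac12\|y-hb\|^2+G(t)$ for $0<t\le1$, where

$$G(t)=\tfrac12t^2-(1-h)\log t-h\log(1+\sigma)+h\sigma,\qquad\sigma:=\sqrt{1-t^2}.$$

The two choices are best compared through their derivatives:

$$2G'(t)=2\sigma\,\frac{h-\sigma}{t},\qquad F'(t)=(h+\sigma)\,\frac{h-\sigma}{t}.$$

For $0<h<1$ the function $G$ is not convex, since $G'$ vanishes at $c$ and at $1$ and is positive in between. Replacing $2\sigma$ by $h+\sigma$ removes the square roots and makes the function convex. This is what reduces descent to a single tangent-line inequality. $\Diamond$

## 4 A tangent line: $h=1$

Put $\eta_n:=\langle x_n,b\rangle=\rho_n\langle u_n,b\rangle$. For any $h$, (1.2) gives

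$$\eta_{n+1}=h+(\rho_n-1)\langle u_n,b\rangle=\eta_n+h-\langle u_n,b\rangle. \tag{4.1}$$

Now let $h=1$ and $t_0>0$. Here $V(x)=\|y-b\|^2+\frac12t^2$, so the orbit is bounded by Proposition 1. By (4.1),

$$\eta_{n+1}-\eta_n=\tfrac12\|u_n-b\|^2.$$

Hence $\eta_n$ increases to a finite limit $\eta$, and $u_n\to b$. For large $n$ we may write $\rho_n=\eta_n/\langle u_n,b\rangle$, so $\rho_n\to\eta$ and $x_n\to\eta b$.

The positive numbers $t_{n+1}=s_n$ tend to $0$, and $t_{n+1}=t_n/\rho_n$. Therefore $\rho_n>1$ for infinitely many $n$. Choose such an $n$ with $\langle u_n,b\rangle>0$. Then (4.1) gives $\eta\ge\eta_{n+1}>1$. This establishes the following.

**Theorem 3** (Borwein and Sims [6])**.** *If $h=1$ and $\langle x_0,a\rangle\ne0$, then $x_n\to\eta b$ for some $\eta>1$.*

## 5 A disjoint line: $h>1$

**Theorem 4** (Borwein and Sims [6])**.** *Let $h>1$ and suppose that no iterate is $0$, as is the case whenever $\langle x_0,a\rangle\neq0$. Then*

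$$\|x_n\|\ge\langle x_n,b\rangle\ge\langle x_0,b\rangle+n(h-1)\longrightarrow\infty.$$

*Proof.* As in [6], sum the inequalities $\eta_{n+1}-\eta_n\ge h-1$ given by (4.1). $\square$

The proviso only ensures that the scheme is defined. It cannot be replaced by $x_0\ne0$, since $T$ sends $-(1+h)b$ to $0$.

## 6 Closing remarks

**Remark 4** (Affine subspaces)**.** A reduction like the one used for hyperplanes in [6] extends Theorem 2 to $A:=hb+M$, where $0\le h<1$ and $M$ is a closed subspace orthogonal to $b$. The Douglas-Rachford operator for $S$ and $A$ is

$$x\longmapsto P_Mu+hb+(\rho-1)(u-P_Mu),$$

where $P_M$ is the orthogonal projection onto $M$. Suppose that $P_Mx_0\neq0$, and take $a:=P_Mx_0/\|P_Mx_0\|$. The subspace $\mathbf Ra\oplus M^\perp$ contains $x_0$, $a$ and $b$, and at its non-zero points the operator agrees with (1.2). Theorem 2, applied in this subspace, shows that $x_n\to ca+hb\in S\cap A$. $\Diamond$

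For $0\le h<1$, Theorem 2 and its mirror image identify the basins of attraction of the two feasible points as the open half-spaces $t>0$ and $t<0$. Indeed, by (1.2) an orbit starting on the hyperplane $t=0$ stays there for as long as it is defined, and so approaches neither point. The dynamics within that hyperplane are discussed in [6] and are not treated here.
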